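# In the Worst Case, Exactly $\min\{C,d-1\}$ User Vectors Reproduce Implicit Feedback in Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity-Promoting Collaborative Metric Learning (DPCML) gives each user $C$ vectors in $\mathbb R^d$ and ranks an item by its distance to the nearest one. We ask how many of these vectors are necessary if all embeddings may be replaced by new ones, in any dimension that does not grow with the numbers of users and items. We study the worst case and require an exact fit. For binary feedback and $d\ge2$, the answer is $\min\{C,d-1\}$. Hence, for every $K$, some data fitted by $K+1$ vectors in $\mathbb R^{K+2}$ cannot be fitted by $K$ vectors in any bounded dimension. For feedback with $L$ grades, one bias per vector and $d\ge3$, the answer is $\min\{C,(L-1)(d-1)\}$. Without biases and for $d\ge4$, it lies between $\min\{C,(L-1)(d-2)\}$ and that value. The lower bounds rest on a Ramsey-type theorem showing that, on data indexed by points and lines, arbitrary embeddings of bounded dimension can do no more than polynomials. All dimension bounds are qualitative.

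## 1 Introduction

Collaborative Metric Learning [2] places users and items in one Euclidean space and recommends nearby items. A user with several interests may be poorly described by one point. DPCML [1] therefore gives each user several points, and treats the choice of their number as a central design problem. That choice is made by heuristics.

There is an obvious competing design: keep fewer vectors and enlarge the dimension. The item embeddings are learned too, so the larger space can hold any nonlinear features of the items. Recent work shows that a *single* vector may need a very large dimension [6]–[9]. It does not say whether a third vector adds anything to the second, or whether the gains ever stop. This leads to our question:

> *How many vectors per user cannot be traded for a bounded number of extra dimensions?*

**Contributions.** Throughout, the replacement must order every pair of differently graded items correctly. Its dimension may depend on $C$, $d$ and the number of grades, but not on the size of the data.

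- **Implicit feedback.** For $d\ge2$, exactly $\min\{C,d-1\}$ vectors are needed in the worst case (Thm. 3). The hierarchy of multi-vector models is thus strict at every level, and for data from $\mathbb R^d$ it stops at level $d-1$.
- **Graded feedback.** With $L$ grades, biased vectors and $d\ge3$, the number is exactly $\min\{C,(L-1)(d-1)\}$ (Thm. 4). With enough grades, the hierarchy is strict at every level already for unbiased data from $\mathbb R^4$ (Corol. 1).
- **A reduction to polynomials.** On a family of point–line tables, arbitrary embeddings of bounded dimension can be replaced by polynomials, simultaneously for all vectors of a user (Thm. 1). No bound on norms, margins or precision is assumed.

## 2 Prior Arts

### 2.1 Multi-vector Recommendation

Taking the best of several user vectors goes back at least to Weston et al. [3]. Guo et al. [4] used it to make sets of items jointly accessible. Bao et al. [1] brought it to metric learning and proposed two rules for setting the number of vectors.

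### 2.2 Limits of Single-vector Embeddings

Weller et al. [5] connected single-vector retrieval to sign rank. Jayaram [6] and Jayaram et al. [7] proved dimension lower bounds for approximating multi-vector scores. Agarwal et al. [8] proved an exponential separation for ordering relevant above irrelevant documents. In these results the weaker model has one vector, and the stronger model grows in size. Here the weaker model has any number $K$ of vectors, and the stronger one has $K+1$ vectors in a fixed dimension.

### 2.3 Sign Rank under Intersection

The closest work is by Bun and Juvekar [9], who improved on [11]. They showed that intersections of two halfspaces in $\mathbb R^d$ have sign rank $2^{\Omega(d)}$. They left open whether the sign rank is bounded for fixed $d$, following a question of Hatami et al. [10], and noted that their average-margin method cannot decide this. The case $K=1$ of Corol. 1 shows that it is unbounded in $\mathbb R^3$. Larger $K$ brings a further difficulty, since the replacement may divide the liked items among its vectors in any way. Unlike [6]–[9], we obtain no growth rate.

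### 2.4 Describing Sets by Few Inequalities

Minsky and Papert [12], and later Sherstov [13], showed that low-degree polynomials cannot represent certain intersections of two halfspaces. The Bröcker–Scheiderer theorem [14], [15] says that $d$ strict polynomial inequalities describe every basic open set in $\mathbb R^d$, and that an orthant needs all $d$. We use its refinement by fans [16], [17]. Our result says that, for complements of unions of balls, arbitrary item features save exactly one inequality in the worst case.

## 3 Preliminary

### 3.1 Models and Feedback

An *$L$-grade table* assigns a grade $Y(u,v)\in\{0,\dots,L-1\}$ to each pair of a user $u$ and an item $v$. Tables are finite unless stated otherwise. Implicit feedback is the case $L=2$.

A *biased $(C,d)$-model* has vectors $\boldsymbol g_u^c,\boldsymbol g_v\in\mathbb R^d$, reals $\beta_u^c$, and the score
$$s(u,v)=\min_{c\in[C]}\big(\|\boldsymbol g_u^c-\boldsymbol g_v\|^2+\beta_u^c\big).$$
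It is *plain* if all biases vanish, which is the model of [1]. A *linear $(C,d)$-model* has the score $-\max_c\langle\boldsymbol g_u^c,\boldsymbol g_v\rangle$. A model *fits* $Y$ if $Y(u,v)>Y(u,v')$ implies $s(u,v)<s(u,v')$.

**Lemma 1.**

1. A table fitted by a biased $(C,d)$-model is fitted by a linear $(C,d+2)$-model and by a plain $(C,d+1)$-model.
2. A table fitted by a linear $(K,D)$-model is fitted by a plain $(K,D+2)$-model.
3. Suppose the items are points of $\mathbb R^d$, and each user has a maximum of $C$ affine functions that is strictly larger on items of higher grade. Then a biased $(C,d)$-model fits the table.

*Proof.* (1) For the linear model, use the item features $(1,\boldsymbol g_v,\|\boldsymbol g_v\|^2)$. For the plain model, shift the biases to be nonnegative, then append $\sqrt{\beta_u^c}$ to the user vectors and $0$ to the items.

(2) Append one coordinate that equalizes the item norms and another that equalizes the user norms.

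(3) Use $\|x-Ng\|^2-N^2\|g\|^2-2N\beta=\|x\|^2-2N(\langle g,x\rangle+\beta)$ with $N$ large. ∎

### 3.2 The Number of Necessary Vectors

**Definition 1.** Let $\kappa(C,d,L)$ be the least $K$ for which some $D$ has the following property: every $L$-grade table fitted by a plain $(C,d)$-model is fitted by a plain $(K,D)$-model. Define $\kappa^{\rm b}(C,d,L)$ in the same way for tables fitted by biased $(C,d)$-models.

Clearly $\kappa\le\kappa^{\rm b}\le C$. By Lem. 1, it does not matter whether the replacement is plain, biased or linear.

## 4 Methodology

### 4.1 Motivating Example

Let the items be points $z\in\mathbb Z^k$, and let user $a\in\mathbb Z^k$ like $z$ if $z_i>a_i$ for some $i$. A description by polynomials that is valid on all of $\mathbb R^k$ needs $k$ inequalities. Yet one user vector suffices, because the condition is equivalent to
$$\sum_i(k+1)^{-a_i}(k+1)^{z_i}>k.$$
Lower bounds for polynomials therefore do not transfer automatically to learned features.

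Now give each item one more coordinate $\tau$, and let the thresholds be $a_i+\tau b_i$. The same trick uses new features for each value of $\tau$. We show that no other trick avoids an unbounded cost.

### 4.2 Reduction to Polynomials

For $\varphi:\mathbb R^k\to\{0,\dots,L-1\}$, define an infinite table. Its items are $(\tau,z)\in\mathbb Z\times\mathbb Q^k$, its users are $(a,b,\lambda)\in\mathbb Q^k\times\mathbb Q^k\times\mathbb Q_{>0}$, and
$$Y_\varphi\big((a,b,\lambda),(\tau,z)\big)=\varphi\Big(\frac{z-a-\tau b}{\lambda}\Big).$$

**Theorem 1 (Reduction to Polynomials).** *Suppose that every finite subtable of $Y_\varphi$ is fitted by a linear $(K,D-1)$-model. Then there are nonzero real polynomials $q_{c,l}$ on $\mathbb R^k$ of degree less than $2D$, for $c\in[K]$ and $l\in[L-1]$, with two properties.*

- *(a) Let $\|t\|<1$. If $\varphi$ is locally constant at $t$ and no $q_{c,l}$ vanishes at $t$, then $\varphi(t)\ge l$ exactly when $q_{c,l}(t)>0$ for some $c$.*
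- *(b) For each $c$ and $l<l'$, there are $\alpha_1,\alpha_2,\alpha_3\ge0$, not all zero, with $\alpha_1q_{c,l}-\alpha_2q_{c,l'}\equiv\alpha_3$.*

The proof is in Appendix A. Many items on one line have linearly dependent embeddings. Ramsey theory makes these dependencies the same on all lines, and finite differences then force polynomial behavior. The main obstacle is that features may grow at incomparable rates, as in Sec. 4.1. We show that at most $D$ such rates can occur, and divide them out.

### 4.3 Merging User Vectors

**Theorem 2 (Merging).** *For all $C\ge1$, $d\ge2$ and $L\ge2$ there is a $D$ such that every $L$-grade table fitted by a biased $(C,d)$-model is fitted by a linear $\big((L-1)(d-1),D\big)$-model.*

The proof is in Appendix B. It cuts space into boundedly many user-dependent boxes, uses $d-1$ polynomials in each box, and joins the boxes with exponential features.

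## 5 Expressiveness Analysis

The following results are proved in Appendix C.

**Theorem 3 (Implicit Feedback).** *For all $C\ge1$ and $d\ge2$,*
$$\kappa(C,d,2)=\kappa^{\rm b}(C,d,2)=\min\{C,\ d-1\}.$$

**Theorem 4 (Graded Feedback).** *For all $C\ge1$, $L\ge2$ and $d\ge3$,*
$$\kappa^{\rm b}(C,d,L)=\min\{C,\ (L-1)(d-1)\}.$$
*For $d\ge4$,*
$$\min\{C,(L-1)(d-2)\}\le\kappa(C,d,L)\le\min\{C,(L-1)(d-1)\}.$$

**Corollary 1 (Strict Hierarchy).** *For all $K$ and $D$, some binary table is fitted by a plain $(K+1,K+2)$-model and by no $(K,D)$-model of any of the three kinds. Likewise, some table with $\lceil(K+3)/2\rceil$ grades is fitted by a plain $(K+1,4)$-model and by no $(K,D)$-model.*

**Remark 1.** The experiments of [1] use $d=100$ and, under the basic assignment rule, $C\le5$. In this range Thm. 3 says that none of the vectors can be traded for a bounded number of dimensions on all data. It does not say that a particular benchmark needs all of them.

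**Remark 2.** The binary lower bound is not specific to taking a maximum. For any fixed Boolean rule, unions of $K+1$ halfspaces in $\mathbb R^{K+2}$ cannot all be obtained by applying that rule to $K$ matrices of bounded sign rank. See the end of Appendix C.

## 6 Conclusion

For exact fit in the worst case and in bounded dimension, binary data from $\mathbb R^d$ with $d\ge2$ need $\min\{C,d-1\}$ vectors per user. With biases and $d\ge3$, each further grade raises the cap by $d-1$. Three questions remain open: how fast the dimension must grow when a vector is removed, what happens when some errors are allowed, and the exact value of $\kappa$ without biases for $L\ge3$.

## Appendix A: The Reduction and Its Proof

### A.1 Preliminary Lemmas

Let ${}^*\mathbb R$ be a nonprincipal ultrapower of $\mathbb R$ over $\mathbb N$. It is a real closed field containing $\mathbb R$. An element is *finite* if it is bounded in absolute value by an integer. It then differs by an infinitesimal from a unique real number, its standard part $\operatorname{st}$. We write $\alpha\ll\beta$ if $\alpha/\beta$ is infinitesimal, and $\alpha\asymp\beta$ if both $\alpha/\beta$ and $\beta/\alpha$ are finite.

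A *homothetic copy* of $P\subset\mathbb Q^n$ is a set $y_0+\mu P$ with $y_0\in\mathbb Q^n$ and $\mu\in\mathbb Q_{>0}$. Besides Ramsey's theorem, we use three known facts.

- **Saturation** [18]. Countably many first-order conditions on countably many unknowns have a solution in ${}^*\mathbb R$ if every finite subfamily does.
- **Gallai's theorem** [19]. Every finite coloring of $\mathbb Q^n$ has a monochromatic homothetic copy of every finite set.
- **The multidimensional Szemerédi theorem** [20]. For each finite $P\subset\mathbb Z^n$, the largest subset of $\{-N,\dots,N\}^n$ with no homothetic copy of $P$ has size $o(N^n)$.

### A.2 Key Lemmas

Assume the hypothesis of Thm. 1. Call $\tau$ the *column* of the item $(\tau,z)$. A *line* is a pair $y=(a,b)\in\mathbb Q^{2k}$. Put $\pi_\tau y=a+\tau b$, so that the item of $y$ in column $\tau$ is $(\tau,\pi_\tau y)$. Any two items in different columns lie on a common line.

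A positive function $\psi$ on items is *steep* if $\psi(v)\ll\psi(v')$ whenever $v$ is in an earlier column than $v'$, or if $1/\psi$ has this property.

**Definition 2.** A *system of order $r$* on a finite set of columns $S\subset\mathbb Z$ starts with a map $f:S\times\mathbb Q^k\to{}^*\mathbb R^D$ whose first coordinate is $1$. Let $E$ be the space of functions $\langle h,f(\cdot)\rangle$ with $h\in{}^*\mathbb R^D$. The system also includes the following data.

- For each user $u$, it has nowhere-zero functions $F^u_{c,l}\in E$. We require that $Y_\varphi(u,v)\ge l$ exactly when $F^u_{c,l}(v)>0$ for some $c$, and that $F^u_{c,l}-F^u_{c,l'}$ is a positive constant for $l<l'$.
- It has *weights* $w_1\equiv1,w_2,\dots,w_r$, each the absolute value of a nowhere-zero member of $E$. We require that $w_j/w_{j'}$ is steep for all $j\ne j'$.

Once the direction of each steep ratio is fixed, these are countably many first-order conditions. We record three observations.

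*Existence.* A system of order $1$ exists on every $S$. On a finite subtable, take a fitting model and, for each user, increasing thresholds $\theta_l$ that separate the grades and equal no inner product. Put $F_{c,l}^u(v)=\langle\boldsymbol g_u^c,\boldsymbol g_v\rangle-\theta_l$, and apply saturation.

*Symmetry.* Let $y_0\in\mathbb Q^{2k}$ and $\mu\in\mathbb Q_{>0}$. The maps $(\tau,z)\mapsto(\tau,\pi_\tau y_0+\mu z)$ and $(y,\lambda)\mapsto(y_0+\mu y,\mu\lambda)$ preserve $Y_\varphi$. Pulling a system back along them gives a system with the same directions.

*Bounded order.* No system of order $D+1$ exists on $D+1$ columns. Otherwise, reorder the weights so that $w_{j'}/w_j$ increases for $j<j'$, and pick items $v_1,\dots,v_{D+1}$ in increasing columns. Undoing an inversion of a permutation $\sigma$ multiplies $\prod_iw_{\sigma(i)}(v_i)$ by an infinite factor. So the diagonal term dominates the determinant of the corresponding $D+1$ members of $E$ at these items. The determinant is then nonzero, although $\dim E\le D$.

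For a line $y$, a set $T\subseteq S$ and an index $j$, consider the subspace
$$\big\{\big((F/w_j)(\tau,\pi_\tau y)\big)_{\tau\in T}:F\in E\big\}\subseteq{}^*\mathbb R^T.$$
Let $\Pi_j(y,T)$ be the orthogonal projection onto it. The standard parts of its finite vectors form the range of $\operatorname{st}\Pi_j(y,T)$. This range is a real subspace of dimension at most $D$, which we call the *code* $\mathcal C_j(y,T)$. It is an initial degeneration, as in tropical linear algebra [21]. Restricting a codeword to a subset of $T$ gives a codeword on that subset.

Let $F\in E$ be nowhere zero. A *$j$-plateau* on $y$ is a set of $2D+1$ columns in which the values of $|F|/w_j$ along $y$ are pairwise $\asymp$. The line is *$B$-bad* for $F$ if some $B$ columns contain no $j$-plateau for any $j$.

**Lemma 2.** *For every function $\nu:\mathbb N\to\mathbb N$, there are an integer $B$ and a system of order at most $D$, with at least $\nu(B)$ columns, that satisfies the following.*

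- *(a) The codes $\mathcal C_j(y,T)=\mathcal C_j(T)$ do not depend on $y$.*
- *(b) If $|T|=2D+1$, the support of a codeword is never the middle column alone, the first $D+1$ columns, or the last $D+1$ columns.*
- *(c) For each $\delta>0$ and all large $N$, every nowhere-zero $F\in E$ has at most $\delta N^{2k}$ $B$-bad lines in $\{-N,\dots,N\}^{2k}$.*

*Proof.* Put $m_{D+1}=D+1$, and define $B_r$ and $m_r$ for $r=D,\dots,1$ by Ramsey's theorem.

- Every $3^r$-coloring of the pairs of a $B_r$-set has a homogeneous set of size $\max\{m_{r+1},2D+1\}$.
- Every coloring of the $(D+1)$-subsets of an $m_r$-set with $2^{r2^{D+1}}$ colors has a homogeneous set of size $\nu(B_r)$.

Take the largest $r\le D$ for which a system of order $r$ exists on $m_r$ columns, and put $B=B_r$. No system of order $r+1$ exists on $m_{r+1}$ columns.

*(a)* Color each line by the entries of all the matrices $\operatorname{st}\Pi_j(y,T)$, rounded to precision $\varepsilon$. Gallai's theorem and symmetry then give a system in which these matrices differ by at most $\varepsilon$ on any prescribed finite set of lines. The projections are first-order definable. By saturation, there is a system on the same columns in which their standard parts are the same on all lines.

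*(b)* Color each $(D+1)$-set $T$ by the supports that occur in each $\mathcal C_j(T)$, viewed as sets of positions. Restrict the system to a homogeneous set of $\nu(B)$ columns.

Suppose a codeword on $2D+1$ columns is supported on the middle column. Its restrictions to $(D+1)$-subsets realize every singleton support. By homogeneity, all these supports occur in one code, which then has dimension $D+1$. This is impossible.

A codeword supported on the first $D+1$ columns similarly yields all supports $\{1,\dots,i\}$ with $1\le i\le D+1$. Such codewords are again independent. The last case is symmetric.

*(c)* On a bad line, take $B$ columns without a plateau. Color each pair of them by comparing its two values of $|F|/w_j$, for every $j$, as $\ll$, $\asymp$ or $\gg$. The homogeneous set cannot use $\asymp$. So there is a set $T$ of $m_{r+1}$ columns on which every $|F|/w_j$ is steep along the line, with some direction vector $\epsilon\in\{\pm\}^r$. Let $\mathrm{Bad}(F,T,\epsilon)$ be the set of lines with this property.

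We claim that there is a finite $P\subset\mathbb Z^{2k}$ of which no set $\mathrm{Bad}(F,T,\epsilon)$ contains a homothetic copy. If not, then for some fixed $(T,\epsilon)$, each finite subset of $\mathbb Q^{2k}$ has a homothetic copy in $\mathrm{Bad}(F,T,\epsilon)$ for some $F$. Symmetry and saturation give a system on $T$ and a nowhere-zero $F$ for which *every* line lies in $\mathrm{Bad}(F,T,\epsilon)$. Any two items in different columns lie on a line, so $|F|$ is a new weight. This gives a system of order $r+1$ on $m_{r+1}$ columns, a contradiction.

The Szemerédi theorem and a union bound over $(T,\epsilon)$ now give (c). ∎

From now on we work in such a system, with column set $S$. A *normalizer* is a function $\gamma w_j$ with $0<\gamma\in{}^*\mathbb R$.

**Lemma 3.** *Let $F\in E$, let $W$ be a normalizer, and consider $G=F/W$ along one line.*

- *(a) If $G$ is finite in $D$ columns before $\tau$ and in $D$ columns after $\tau$, then it is finite in column $\tau$.*
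- *(b) If $G\asymp1$ in $2D+1$ columns, then $G$ is infinitesimal in at most $2D-2$ columns.*

*Proof.* (a) Otherwise, dividing $G$ by its value in column $\tau$ gives a codeword supported on the middle column.

(b) Suppose $G$ is infinitesimal in $D$ columns after the median of the given columns. Together with the first $D+1$ given columns, they carry a codeword forbidden by Lem. 2(b). The same holds before the median. ∎

Let $M$ be a positive common multiple of all nonzero differences of columns in $S$.

**Lemma 4.** *There is an $R_0$, depending only on $S$, $D$ and $k$, with the following property. Let $F\in E$ be nowhere zero, and let $U\subseteq S$ have at least $B$ columns. Let $\Lambda\subseteq\mathbb Z^{2k}$ be a coset of $\mu\mathbb Z^{2k}$, and let $\rho\ge R_0\mu$. Suppose that no line in $\mathcal W=\{y\in\Lambda:\|y\|\le\rho\}$ is $B$-bad for $F$.*

*Then there are a normalizer $W$, a coset $\Lambda'\subseteq\Lambda$ of $M\mu\mathbb Z^{2k}$, and a set $U'\subseteq U$ with $|U'|\ge|U|/D^2-2B-6D$, such that each $\tau\in U'$ has a nonzero polynomial $p_\tau$ of degree less than $2D$ satisfying*
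$$\operatorname{st}(F/W)(\tau,z)=p_\tau(z)\qquad\text{for all }z\in\pi_\tau\Lambda'\text{ with }\|z\|\le\rho/2.$$

*Proof.* **Step 1: the normalizer.** For each $j$, consider all $j$-plateaus inside $U$ on lines of $\mathcal W$. Let $\gamma_j$ be the largest value of $|F|/w_j$ on them, and ignore indices $j$ with no such plateau. At least one index remains. On each line of $\mathcal W$, fewer than $B$ columns of $U$ lie outside these plateaus. In all other columns of $U$,
$$|F|\le\max_j\gamma_jw_j.\tag{1}$$

For $j\ne j'$, the ratio $\gamma_jw_j/(\gamma_{j'}w_{j'})$ is steep. So, apart from one column, it is below $1$ on all items on one side of that column and above $1$ on all items on the other side. Deleting one column per pair splits $U$ into at most $D^2$ intervals. The longest, $I$, has at least $|U|/D^2-1$ columns, and a single $j$ attains the maximum in (1) on all its items.

Put $W=\gamma_jw_j$ and $G=F/W$. Let $y^\circ\in\mathcal W$ be a line on which $\gamma_j$ is attained, and put $\Lambda'=y^\circ+M\mu\mathbb Z^{2k}$.

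**Step 2: the columns.** By (1) and Lem. 3(a), $G$ is finite along every line of $\mathcal W$ in each column that has at least $B+D$ columns of $I$ on both sides.

We have $\|\pi_\tau y\|\le\|\pi_\tau\|\,\|y\|$, with equality only if $b=\tau a$. For $y\neq0$, equality cannot hold in two different columns. By compactness there is an $\eta\in(0,1/2]$, depending only on $S$ and $k$, such that $\pi_\tau y^\circ$ lies in
$$\Omega_\tau=\{z:\|z\|\le(1-\eta)\|\pi_\tau\|\rho\}$$
for all but at most one $\tau$. Each $\Omega_\tau$ contains the ball of radius $\rho/2$.

To obtain $U'$, delete from $I$:

- its first and last $B+2D$ columns;
- the possible column with $\pi_\tau y^\circ\notin\Omega_\tau$;
- the columns where $G$ is infinitesimal along $y^\circ$, of which there are at most $2D-2$ by Lem. 3(b).

This leaves the stated number of columns.

**Step 3: finite differences.** This step is Fréchet's classical argument [22]. Fix $\tau\in U'$ and put $p(z)=\operatorname{st}G(\tau,z)$. Let $T$ consist of $\tau$ and its $D$ nearest neighbors in $I$ on each side. Along every line of $\mathcal W$, the standard parts of $G$ on $T$ form a codeword of $\mathcal C_j(T)$. This code does not contain the unit vector at $\tau$. Hence there are reals $\xi_{\tau'}$, independent of $y$, with
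$$p(\pi_\tau y)=\sum_{\tau'\in T\setminus\{\tau\}}\xi_{\tau'}\operatorname{st}G(\tau',\pi_{\tau'}y)\qquad(y\in\mathcal W).\tag{2}$$

For each $\tau'\in T\setminus\{\tau\}$, choose any standard basis vector $e_{\tau'}$ of $\mathbb R^k$, and put
$$\delta_{\tau'}=\frac{M\mu}{\tau-\tau'}\,(-\tau'e_{\tau'},\,e_{\tau'})\in\mu\mathbb Z^{2k}.$$
Then $\pi_{\tau'}\delta_{\tau'}=0$ and $\pi_\tau\delta_{\tau'}=M\mu e_{\tau'}$. Taking differences of (2) along all $2D$ vectors $\delta_{\tau'}$ annihilates its right side. So every $2D$-fold coordinate difference of $p$ with step $M\mu$ vanishes at $\pi_\tau y$, provided that all the lines involved lie in $\mathcal W$.

In what follows, implicit constants depend only on $S$, $D$ and $k$. Let $z\in\pi_\tau\Lambda$ be within $O(\mu)$ of $\Omega_\tau$. The shortest real solution of $\pi_\tau y=z$ has norm $\|z\|/\|\pi_\tau\|$, and there is a solution in $\Lambda$ within $O(\mu)$ of it. That solution has norm at most $(1-\eta)\rho+O(\mu)$. The proviso therefore holds if $R_0$ is large.

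By Newton's interpolation formula, $p$ agrees with a polynomial of degree less than $2D$ on each box
$$z_0+M\mu\{-2D,\dots,2D\}^k,\qquad z_0\in\pi_\tau\Lambda'\cap\Omega_\tau.$$
Boxes with adjacent centers overlap in at least $2D$ points per side, so they have the same polynomial. The lattice points of a ball are connected by coordinate steps, so one polynomial $p_\tau$ serves on all of $\pi_\tau\Lambda'\cap\Omega_\tau$. It is nonzero because $p(\pi_\tau y^\circ)\ne0$. ∎

### A.3 Proof of Theorem 1

Let $J=K(L-1)$. Choose $\nu(B)$ so large that $J$ applications of $n\mapsto n/D^2-2B-6D$ to it leave more than $B+3KL^2$. Take the system of Lem. 2.

**Step 1: one user.** Fix a large integer $R\ge R_0M^J$. Take a large integer $N$, and put $\rho=NR$ and $u=(0,0,\rho/2)$. This user gives the item $(\tau,z)$ the grade $\varphi(2z/\rho)$.

By Lem. 2(c), fewer than $N^{2k}$ integer lines of norm at most $\rho$ are bad for any of the $J$ functions $F^u_{c,l}$. So one of the $N^{2k}$ cosets of $N\mathbb Z^{2k}$ contains none of these lines.

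Apply Lem. 4 to the $J$ functions in turn, each time to the coset and the columns produced before. We obtain normalizers $W_{c,l}$, a coset $\Lambda$ of $M^JN\mathbb Z^{2k}$, and more than $3KL^2$ columns. In each of these columns there are nonzero polynomials $p_{c,l}$ of degree less than $2D$ with
$$\operatorname{st}(F^u_{c,l}/W_{c,l})(\tau,z)=p_{c,l}(z)\qquad(z\in\pi_\tau\Lambda,\ \|z\|\le\rho/2).\tag{3}$$
In particular, $F^u_{c,l}$ has the sign of $p_{c,l}$ at each of these points where $p_{c,l}\ne0$.

**Step 2: comparing thresholds.** For $l<l'$, the constant $\theta=F^u_{c,l}-F^u_{c,l'}$ is itself a normalizer, since $w_1\equiv1$.

The ratio of two normalizers is constant or steep. In the steep case, every column but at most one has the ratio infinite throughout or infinitesimal throughout. Discard the exceptional column for each pair among $W_{c,l},W_{c,l'},\theta$, for all $c,l,l'$. Fix a remaining column.

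In this column, one of the three normalizers is largest at every item, and the ratios to it have constant standard parts. Divide the identity $F^u_{c,l}-F^u_{c,l'}=\theta$ by that normalizer and use (3). We get
$$\alpha_1p_{c,l}-\alpha_2p_{c,l'}=\alpha_3$$
on the lattice points of (3), where $\alpha_i\ge0$ and $\max_i\alpha_i=1$. For large $R$ these points include a box with $2D$ points per side, so this is an identity of polynomials.

**Step 3: the limit.** In the variable $t=2z/\rho$, the points of (3) form a grid of mesh $2M^J/R$ in the unit ball. Scale each polynomial to unit coefficient norm, and rescale each triple $(\alpha_i)$ accordingly and then to unit norm. Let $R\to\infty$ along a subsequence on which all of them converge.

The limit polynomials $q_{c,l}$ are nonzero and satisfy (b). For a point $t$ as in (a), take grid points converging to $t$. Their grades eventually equal $\varphi(t)$, and the signs of the $F^u_{c,l}$ there eventually equal those of the $q_{c,l}(t)$. This gives (a). ∎

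## Appendix B: Proof of the Merging Theorem

### B.1 Preliminary Lemmas

Let $R$ be a real closed field, and let $\mathcal B\subset R^d$ be a closed box. Let $\tilde{\mathcal B}$ be the set of points of the real spectrum of $R[x_1,\dots,x_d]$ that satisfy its inequalities. View each such point as a sign function on polynomials. A *finite fan* is a finite set of points with a common support that is closed under products of three. It is an affine space over $\mathbb F_2$, on which the sign of each polynomial outside the support is an affine function.

**Generation formula** ([16, Ch. V, §1]; see also [17, Ch. 7]). *Let $O=\{\ell_1>0,\dots,\ell_C>0\}$ and $n\ge1$. Suppose that every finite fan $\Phi\subseteq\tilde{\mathcal B}$ meeting $O$ satisfies $|\Phi|\le2^n|\Phi\cap O|$. Then $O$ is defined within $\mathcal B$ by $n$ strict polynomial inequalities.*

### B.2 Key Lemmas

**Lemma 5.** *For $d\ge2$ there is an integer $e=e(C,d)$ with the following property. Let $\ell_1,\dots,\ell_C$ be real polynomials of degree at most $2$. Suppose that no $d$ of them take all $2^d$ strict sign patterns on a closed box $\mathcal B$. Then $\{\ell_1>0,\dots,\ell_C>0\}$ is defined within $\mathcal B$ by $d-1$ strict inequalities of degree at most $e$.*

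*Proof.* Work first over any real closed field. On a fan $\Phi$ meeting $O$, no $\ell_c$ vanishes. Thus $|\Phi\cap O|=2^{-j}|\Phi|$, where $j$ is the rank of the linear parts of their sign functions.

If $j\ge d$, then some $d$ of the $\ell_c$ take all sign patterns on $\Phi$. By Tarski's transfer principle they do so on $\mathcal B$, contrary to the hypothesis. So $j\le d-1$, and the generation formula applies.

If the degrees over $\mathbb R$ had no uniform bound, an ultraproduct of counterexamples would contradict this conclusion over ${}^*\mathbb R$. ∎

**Lemma 6.** *Let $\ell_1,\dots,\ell_d$ each be $\|x\|^2$ plus an affine function. One can cut each coordinate at no more than two values so that these functions do not take all $2^d$ strict sign patterns on any resulting closed box.*

*Proof.* It suffices to find, for each box, a combination $\sum_c\xi_c\ell_c$ with $\xi\neq0$ that does not change sign on the box. Such a combination excludes either the pattern of $\xi$ or its opposite.

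If the linear parts of $\ell_2-\ell_1,\dots,\ell_d-\ell_1$ are dependent, then some such combination is constant. Otherwise these differences span the affine functions vanishing on some straight line $\Gamma$.

Suppose $\ell_1\ge0$ on $\Gamma$, and let $x^\Gamma$ be the projection of $x$ to $\Gamma$. The nonnegative function $\ell_1(x^\Gamma)+\|x-x^\Gamma\|^2$ differs from $\ell_1$ by an affine function vanishing on $\Gamma$. It is the desired combination.

In the remaining case, $\ell_1$ has two distinct zeros $P,P'$ on $\Gamma$. By counting dimensions, the $\ell_c$ span all functions of the form $\alpha\|x\|^2+\text{affine}$ that vanish at $P$ and $P'$. Cut coordinate $i$ at $P_i$ and $P_i'$.

If $P_i=P_i'$ for some $i$, use $x_i-P_i$. Otherwise put $t_i=(x_i-P_i)/(P_i'-P_i)$. On a given box, each $t_i$ stays in one of $(-\infty,0]$, $[0,1]$ and $[1,\infty)$. If all stay in the same interval, use $\sum_i(x_i-P_i)(x_i-P_i')$. If $t_i$ and $t_j$ stay in different intervals, use $t_i-t_j$. ∎

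### B.3 Proof of Theorem 2

Fix a user and $l\in[L-1]$. Choose $\theta$ so that the items of grade at least $l$ have score below $\theta$ and all others have score above it. Put
$$\ell_c(x)=\|x-\boldsymbol g_u^c\|^2+\beta_u^c-\theta.$$
An item has grade less than $l$ exactly when all $\ell_c$ are positive at it.

Enclose the items in a cube, and apply Lem. 6 to every $d$-subset of the $\ell_c$. Adding cuts if necessary, we get $m=2\binom Cd$ cuts per coordinate. The boxes are indexed by $\boldsymbol j\in\{0,\dots,m\}^d$.

Lem. 5 gives $d-1$ polynomials on each box. Subtract each of them from a small generic positive constant. We obtain polynomials $p_{\boldsymbol j,1},\dots,p_{\boldsymbol j,d-1}$ of degree at most $e$ that vanish at no item. An item in box $\boldsymbol j$ has grade at least $l$ exactly when one of them is positive at it.

We join the boxes by the standard device of dominating exponential weights. Let $r_i(v)$ be the rank of the $i$-th coordinate of item $v$ among the distinct values of that coordinate. Represent the cuts by half-integers $h_{i,1}\le\dots\le h_{i,m}$, so that $v$ is strictly beyond cut $n$ exactly when $r_i(v)>h_{i,n}$. Define
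$$\omega_{\boldsymbol j}(v)=\prod_{i=1}^d\prod_{n=1}^{j_i}N^{2(r_i(v)-h_{i,n})},\qquad P_{l,c}(v)=\sum_{\boldsymbol j}\omega_{\boldsymbol j}(v)\,p_{\boldsymbol j,c}(\boldsymbol g_v).$$
For each item, the weight of one box containing it exceeds every other weight by a factor of at least $N$. Take $N$ large enough for all users and all $l$. Then $Y(u,v)\ge l$ exactly when $P_{l,c}(v)>0$ for some $c\in[d-1]$.

Each $P_{l,c}$ is a linear combination of the functions $N^{2\sum_ij_ir_i(v)}\boldsymbol g_v^{\alpha}$, where $\boldsymbol g_v^\alpha$ is a monomial of degree at most $e$. These features do not depend on the user, and their number is
$$D=(m+1)^d\binom{e+d}{d}.$$

Finally, consider $\max_{l,c}A^lP_{l,c}(v)$. It is negative on items of grade $0$. On items of grade $l\ge1$, it is positive and of order $A^l$ as $A\to\infty$. For large $A$, this linear model fits the table. ∎

## Appendix C: Proofs of the Main Results

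### C.1 Key Lemma

Let $k_1,\dots,k_h\in[k]$, and assume $k\ge2$ if $h\ge2$. Choose distinct points $P_1,\dots,P_h\in\mathbb R^k$ of norm $1/2$. Then $\langle P_l,P_{l'}-P_l\rangle<0$ for $l'\ne l$. So we can choose linearly independent vectors $n_{l,1},\dots,n_{l,k_l}$ near $P_l$ such that the affine functions
$$A_{l,i}(t)=\langle n_{l,i},t-P_l\rangle$$
are negative at every $P_{l'}$ with $l'\ne l$.

Let $\varphi(t)$ be the largest $l$ for which some $A_{l,i}(t)>0$, and let it be $0$ if there is none. Near $P_l$, the grade is $l$ if some $A_{l,i}$ is positive, and $0$ otherwise.

**Lemma 7.** *Let $C'=k_1+\dots+k_h$.*

- *(a) Every finite subtable of $Y_\varphi$ is fitted by a biased $(C',k+1)$-model. If $h=1$, the model can be plain.*
- *(b) If, for some $D$, every finite subtable is fitted by a linear $(K,D-1)$-model, then $K\ge C'$.*

*Proof.* (a) For each user, $t=(z-a-\tau b)/\lambda$ is an affine function of the item $x=(\tau,z)\in\mathbb R^{k+1}$. On a finite subtable, $\max_{l,i}N^lA_{l,i}(t)$ strictly separates the grades for large $N$. Now use Lem. 1(3).

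If $h=1$, write $A_{1,i}$ as a positive multiple of $\langle\nu_i,x\rangle-c_i$ with $\|\nu_i\|=1$. Give the user the vectors $(c_i+N)\nu_i$. We have
$$\|x-(c_i+N)\nu_i\|^2-N^2=\|x-c_i\nu_i\|^2-2N(\langle\nu_i,x\rangle-c_i).$$
For large $N$, the liked items are therefore exactly those with score below $N^2$.

(b) Take the polynomials of Thm. 1, with $L=h+1$.

**Step 1: each level needs $k_l$ vectors.** We use the leading-monomial argument that underlies fans [16]. Fix $l$, and extend $A_{l,1},\dots,A_{l,k_l}$ to affine coordinates $\xi_1,\dots,\xi_k$ centered at $P_l$. For $\sigma\in\{\pm1\}^{k_l}$, define the *test point* by
$$\xi_i=\sigma_i\,\varepsilon^{(2D)^{i-1}},$$
where $\sigma_i=1$ for $i>k_l$.

Distinct monomials of degree less than $2D$ give distinct powers of $\varepsilon$. For small $\varepsilon>0$, one monomial therefore determines the sign of each of our polynomials. That sign is nonzero and is an affine function of $\sigma$ over $\mathbb F_2$. In particular, Thm. 1(a) applies at all test points.

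Call $c$ *active at level $l$* if the sign of $q_{c,l}$ depends on $\sigma$. At $\sigma=(-1,\dots,-1)$ the grade is $0$, so all the polynomials are negative. At every other $\sigma$ the grade is $l$, so some active $q_{c,l}$ is positive.

The affine map from $\sigma$ to the signs of the active $q_{c,l}$ thus has a fiber of size one. Hence it is injective, and at least $k_l$ indices are active at level $l$.

**Step 2: no vector serves two levels.** Suppose that $c$ is active at levels $l<l'$.

The polynomial $q_{c,l'}$ takes both signs arbitrarily near $P_{l'}$, so $q_{c,l'}(P_{l'})=0$. Also $q_{c,l}(P_{l'})\le0$, because $P_{l'}$ is a limit of test points of grade $0$. Evaluating Thm. 1(b) at $P_{l'}$ gives $\alpha_3=0$. Both polynomials are nonzero, so they are positive multiples of each other.

Now take a test point near $P_l$ with $q_{c,l}>0$. There $q_{c,l'}>0$ as well, so its grade is at least $l'$. But all grades near $P_l$ are at most $l$, a contradiction.

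The sets of active indices are therefore disjoint, and $K\ge\sum_lk_l$. ∎

### C.2 Proofs of Theorems 3 and 4 and Corollary 1

All upper bounds follow from Thm. 2, Lem. 1 and the trivial bound $C$.

For the lower bounds, put $k=d-1$ and apply Lem. 7, using Lem. 1 to convert any replacement into a linear model.

- For Thm. 3, take $h=1$ and $k_1=\min\{C,d-1\}$.
- For $\kappa^{\rm b}$ in Thm. 4, write $\min\{C,(L-1)(d-1)\}$ as a sum of $h\le L-1$ integers from $[k]$.
- For $\kappa$ in Thm. 4, use $\kappa(C,d,L)\ge\kappa^{\rm b}(C,d-1,L)$, which follows from Lem. 1(1).

Corol. 1 is the case $C=K+1$, with $d=K+2$ in Thm. 3 and $d=4$ in Thm. 4. ∎

**Proof of Remark 2.** When $L=2$, Appendix A uses only that the grade is a fixed function of the signs of the $K$ nowhere-zero functions $F^u_{c,1}$. So Thm. 1(a) holds with any fixed Boolean rule in place of "some sign is positive."

Take $h=1$ and $k_1=k=K+1$. The affine map from $\sigma\in\{\pm1\}^{K+1}$ to the $K$ signs has no fiber of size one. The test point of grade $0$ therefore has the same signs as a test point of grade $1$, and no rule can distinguish them. ∎
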